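\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage{bm}

\newtheorem{defi}{Definition}
\newtheorem{teo}{Theorem}
\newtheorem{propi}[teo]{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\B}{\boldsymbol}
\newcommand{\C}{\mathcal{C}}
\title{\bf Approximately Expert Classification Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle
\begin{abstract}
A group must classify $m$ objects into $p$ categories, using every category.
When $m=p$, it is known that two individuals cannot each be decisive over an object of their own.
We ask how many can be if each expert has her own partition of the categories into areas of size at most $b$, and decides only the area of her object.
For $m=p$ and fixed $b$, the maximum is $\ln p$ if $b=2$ and $p^{(b-2)/(b-1)}$ if $b\geq 3$, up to factors $O(\ln\ln p)$ and $O(\ln p\ln\ln p)$, respectively.
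For $m=p$ and $b/\sqrt{\ln p}\to\infty$, it is asymptotic to $p^{1-1/b}$.
For fixed $b$ and $m$ polynomial in $p$, the number of experts in excess of $m-p$ passes through three regimes, and we determine its exponent in all of them.
These counts require neither Unanimity nor Independence, under which approximation adds no experts.
\end{abstract}

\section{Introduction}
A committee has to distribute $m$ objects among $p$ categories, using each category at least once, and its members disagree on how to do it.
An example is a hospital that assigns residents to wards, none of which may go unstaffed.
It is often natural to give a member a special say over the object that she knows best, as when each resident has a mentor on the committee.

Building on \citet{kasher}, \citet{maniquet} model this problem and prove that, with at least three categories, Unanimity and Independence force a dictator.
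\citet{cailloux} weaken Unanimity, \citet{filmus} describes the independent aggregators without it, and \citet{multiple} let an object receive several categories.
Our starting point is the work of \citet{fioravanti}, who brings the liberal paradox of \citet{sen} to this model.
His axiom of Expertise asks for two individuals who each decide the category of one object.
He proves that it conflicts with Unanimity, that it conflicts with Independence unless $m\geq p+2$, and that it cannot be met at all when $m=p$.
Yet Minimal Expertise, where each of the two decides only whether her object enters one given category, can be met when $m=p>2$.

These two axioms differ in how precisely an expert controls her object, and we study the range between them.
A mentor may be entitled to the specialty of her resident's ward without being entitled to the ward itself.
Another mentor may group the wards by site, and a third by their shifts.
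We therefore give each expert a partition of the categories into \emph{areas} of size at most $b$, and require her object to be placed in the area that she chooses.
How many experts, each with a different object, can an aggregator obey at every profile?

Take $m=p$ and impose no other axiom.
If all experts use the same partition, there can be at most $b$ of them.
With different partitions, the maximum for $b=1,2,3,4,5,\ldots$ grows like
\[
1,\qquad \ln p,\qquad p^{1/2},\qquad p^{2/3},\qquad p^{3/4},\qquad\ldots
\]
The second entry is correct up to a factor $O(\ln\ln p)$, and the later ones up to a factor $O(\ln p\ln\ln p)$.
When $b=\beta\ln p$ for a constant $\beta>0$, the largest share of the objects that can have their own expert tends to $e^{-1/\beta}$.
Thus a little imprecision goes a long way, provided that the experts divide the categories in different ways.

With spare objects, $m-p$ further experts come for free, and we measure the gain beyond them.
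Fix $b\geq2$ and let $m$ be at most polynomial in $p$.
Up to factors $p^{o(1)}$, the gain is the median of
\[
p^{1-1/(b-1)},\qquad m-p,\qquad p^{1-1/b}.
\]
Away from the two transition points, we find the gain up to a constant factor in the middle regime, and asymptotically in the last one.
For instance, with $m=2p$ and $b=2$ there can be $p+(1+o(1))\sqrt{p\ln p}$ experts and no more.
Exact Unanimity still excludes two experts, but we show that an approximate form of it can allow them.

General conditions for the consistency of expert rights are given by \citet{dietrich} and \citet{kretz}.
Our first proposition is a concrete condition of this kind, and the main work lies in the extremal problem that it poses.
The closest combinatorial result that we know is due to \citet{golovnev}, who show, with the corresponding exponent, that a dense hypergraph has a small set of vertices spanning more edges than vertices.
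We borrow their plan of fixing a few vertices, passing to a graph, and collecting small subgraphs with more edges than vertices.
Their theorem does not answer our question, since the edges it finds may include many areas of one expert, who can ask for only one.
We overcome this by a reduction to the theorems on rainbow subgraphs of \citet{alon} and \citet{janzer}.

Section~\ref{basic} sets out the model and the axioms.
Section~\ref{results} contains the results and their proofs, and Section~\ref{remarks} summarises them and says what remains open.

\section{Basic Notions and Axioms}\label{basic}
There is a set $N=\{1,\ldots,n\}$ of individuals, a set $X$ of $m$ objects and a set $P$ of $p$ categories, where $n\geq2$ and $m\geq p\geq2$.
We write $s=m-p$ for the number of spare objects.
A \emph{classification} is a surjection from $X$ to $P$, and $\C$ is the set of classifications.
A \emph{classification aggregation function} (CAF) is a mapping $\alpha:\C^N\to\C$, which sends each profile $\B{c}=(c_1,\ldots,c_n)$ to a social classification.

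We call the blocks of a partition of $P$ its \emph{areas}.
Individual $i$ is \emph{decisive over $x$ up to the partition $\Pi$} if, for every profile $\B{c}$, the categories $\alpha(\B{c})(x)$ and $c_i(x)$ lie in the same area of $\Pi$.
Throughout, $b$ is an integer with $1\leq b\leq p-1$, so a partition with areas of size at most $b$ has at least two areas.

\begin{defi}[$(k,b)$-Expertise]
A CAF satisfies \emph{$(k,b)$-Expertise} if there are $k$ different individuals and $k$ different objects such that the $i$-th individual is decisive over the $i$-th object up to some partition $\Pi_i$ with areas of size at most $b$.
\end{defi}

We call these individuals \emph{experts}.
The Expertise axiom of \citet{fioravanti} is $(2,1)$-Expertise.
An individual is minimally decisive over $(x,t)$, in his sense, exactly when she is decisive over $x$ up to $\{\{t\},P\setminus\{t\}\}$.

Let $E_b(m,p)$ be the largest $k$ for which some CAF, with some number of individuals, satisfies $(k,b)$-Expertise.\footnote{By Proposition~\ref{hall}, any $n\geq\max\{k,2\}$ will do.}
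The \emph{gain} is
\[
G_b(m,p)=E_b(m,p)-s.
\]

The other two axioms come from \citet{maniquet}.
We state the first together with its approximate form.

\begin{defi}[Unanimity]
A CAF is \emph{unanimous up to the partition $\Sigma$} if, whenever all individuals put an object $x$ in the same category $t$, the social category of $x$ lies in the area of $\Sigma$ that contains $t$.
It is \emph{unanimous} if this holds for the partition into singletons.
\end{defi}

\begin{defi}[Independence]
A CAF is \emph{independent} if, for each object $x$, the category $\alpha(\B{c})(x)$ depends only on $(c_1(x),\ldots,c_n(x))$.
\end{defi}

\section{Results}\label{results}
We first determine which partitions can be handed out together.
Given a family $\Pi_1,\ldots,\Pi_k$ and a set $S\subseteq P$, the \emph{demand} for $S$ is
\[
d(S)=|\{i : S\text{ contains an area of }\Pi_i\}|.
\]
The family is \emph{$s$-admissible} if $d(S)\leq |S|+s$ for all $S\subseteq P$.
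Taking $S=P$ shows that such a family has $k\leq m$.

\begin{propi}\label{hall}
Let $k\leq n$ and let $x_1,\ldots,x_k$ be different objects.
There is a CAF in which each $i\leq k$ is decisive over $x_i$ up to $\Pi_i$ if, and only if, the family $\Pi_1,\ldots,\Pi_k$ is $s$-admissible.
\end{propi}
\begin{proof}
Suppose that there is such a CAF, and let $S\subseteq P$.
Any individual can put a given object in any category.
So there is a profile at which $d(S)$ experts choose areas contained in $S$.
The other $m-d(S)$ objects must fill the $p-|S|$ categories outside $S$, and hence $d(S)\leq|S|+s$.

Conversely, let the family be $s$-admissible and fix a profile.
Allow $x_i$ the categories in the area of $\Pi_i$ that contains $c_i(x_i)$, and allow every other object all categories.
For a nonempty $T\subseteq P$, the number of objects with an allowed category in $T$ is at least
\[
m-d(P\setminus T)\geq m-(p-|T|+s)=|T|.
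\]
By the marriage theorem \citep{hall}, each category can be given a different object that is allowed in it.
Put each remaining object in any of its allowed categories.
\end{proof}

Thus $E_b(m,p)$ is the greatest length of an $s$-admissible family with areas of size at most $b$.
The CAF can be chosen to return $c$ whenever all individuals submit $c$, so that every classification is a possible outcome.

\begin{rem}\label{extremes}\em
If all experts use the same partition, taking $S$ to be an area gives $k\leq s+b$.
In particular $G_1(m,p)=1$, which for $m=p$ is Proposition~4 of \citet{fioravanti}.
Taking $S=P\setminus\{t\}$ gives $G_b(m,p)\leq p-1$ for every $b$.
Adding any partition to an $s$-admissible family gives an $(s+1)$-admissible one, so $G_b(m,p)$ is nondecreasing in $m$, as well as in $b$.
Finally, $G_{p-1}(m,p)=p-1$, since the partitions $\{\{t\},P\setminus\{t\}\}$ for $p-1$ different categories $t$ form a $0$-admissible family.
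\end{rem}

Next we construct families for $m=p$.
When $b=2$ and $p=2^k$, think of a category as a list of $k$ binary attributes, and let expert $i$ decide all attributes of her object except the $i$-th.\footnote{This is the edge colouring of the cube by directions, a standard example of a proper colouring without a rainbow cycle; see \citet{keevash}.}
The first part below adapts this idea to every $p$.

For larger $b$ we use chance, with a union bound like that in Proposition~3 of \citet{golovnev}.
Let $b\geq2$ and $p\geq b^2$.
Fix a \emph{base partition} with $\lceil p/b\rceil$ areas, of which at most $b-1$ have size $b-1$ and the rest have size $b$.
A \emph{random partition} is its image under a uniformly random permutation of $P$.
A set $S$ of size $j$ contains no area if $j<b-1$.
Otherwise it contains one with probability at most $(p/b)(j/p)^b+(b-1)(j/p)^{b-1}$.
In both cases,
\begin{equation}\label{theta}
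\Pr[S\text{ contains an area}]\leq 2j\,(j/p)^{b-1}.
\end{equation}

\begin{propi}\label{lower}
{\em (i)} For $p\geq8$, $G_2(p,p)\geq\lfloor(\log_2p)/3\rfloor$.

{\em (ii)} For $3\leq b\leq\sqrt p$, $G_b(p,p)\geq\lfloor p\,(30p)^{-1/(b-1)}\rfloor$.
\end{propi}
\begin{proof}
(i) Let $k=\lfloor(\log_2p)/3\rfloor$ and write $p=a2^k+r$ with $0\leq r<2^k$, so that $a\geq4^k\geq kr$.
Arrange $P$ as $a$ copies of $\{0,1\}^k$ and $r$ leftover categories.
In each copy, let $\Pi_i$ pair the strings that differ only in coordinate $i$.
For each leftover category $z$ and each $i$, reserve a different copy.
In that copy, replace the area $\{\B0,\B1_i\}$ of $\Pi_i$ by the two areas $\{z,\B0\}$ and $\{\B1_i\}$, where $\B1_i$ is the $i$-th unit string.

Choose one area from each partition, and view the chosen pairs as edges.
At most one edge leaves each copy, so any cycle lies within a copy.
Such a cycle changes each coordinate an even number of times, and so uses some expert twice.
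Hence the chosen pairs form a forest.

If expert $i$ chooses a singleton $\{\B1_i\}$, then none of her pairs is chosen.
The tree containing this category cannot leave its copy, which has no other singleton area.
So each tree contains at most one chosen singleton.
Root the tree there, or anywhere if there is none, and represent each edge by its end farther from the root.
This gives distinct representatives for the chosen areas, and therefore $d(S)\leq|S|$ for all $S$.

(ii) Take $k=\lfloor p(30p)^{-1/(b-1)}\rfloor$ independent random partitions.
If they are not $0$-admissible, some set of size $j$, with $1\leq j<k$, has demand at least $j+1$.
By \eqref{theta}, the probability of this for a given $j$ is at most
\[
\binom pj\binom k{j+1}\bigl(2j(j/p)^{b-1}\bigr)^{j+1}
\leq\Bigl(\frac{ep}{j}\cdot\frac{ek}{j}\cdot2j(j/p)^{b-1}\Bigr)^{j+1}
=\bigl(2e^2k(j/p)^{b-2}\bigr)^{j+1}.
\]
Since $k(j/p)^{b-2}\leq k^{b-1}/p^{b-2}\leq1/30$, this is at most $2^{-(j+1)}$.
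The sum over $j$ is less than $1$.
\end{proof}

For the impossibility results we need some notions on graphs.
A \emph{coloured graph} is a finite list of edges, each a set of one or two vertices and each with a colour, in which edges of the same colour are disjoint.
Loops and parallel edges are allowed, and we count a loop or two parallel edges as a cycle.
A set of edges is \emph{rainbow} if its colours are all different.
It is \emph{crowded} if it is rainbow and has more edges than the number of vertices that it covers.
We use two published results, both about simple coloured graphs on $\nu\geq3$ vertices.
\begin{itemize}
\item[(A)] There is a constant $C$ such that average degree at least $C\ln\nu\ln\ln\nu$ forces a rainbow cycle \citep[Theorem~1.1]{alon}.\footnote{See \citet{lin} for a short proof.}
\item[(J)] For each $\ell\geq2$ there is a constant $C_\ell$ such that $C_\ell\nu^{1+1/\ell}$ edges force a rainbow subgraph made of three internally disjoint paths of length $\ell$ with the same ends \citep[Theorem~1.5]{janzer}.
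\end{itemize}
Call a pair $(\Delta,L)$ \emph{forcing} if every coloured graph on $P$ with at least $\Delta p$ edges contains a crowded set of at most $L$ edges.

\begin{propi}\label{crowded}
Let $p\geq3$.

{\em (i)} There is a forcing pair with $L=4\Delta$ and $\Delta=O(\ln p\ln\ln p)$.

{\em (ii)} For each $\ell\geq2$, the pair $(2C_\ell p^{1/\ell}+1,\,3\ell)$ is forcing.
\end{propi}
\begin{proof}
(i) A coloured graph without a rainbow cycle is simple.
So by (A) there is a positive integer $D=O(\ln p\ln\ln p)$ such that every coloured graph with at most $3p$ vertices and at least $Dp$ edges has a rainbow cycle.
Put $\Delta=192D$, and consider a coloured graph on $P$ with exactly $\Delta p$ edges.

Split each vertex $t$ into $\lceil\deg(t)/\Delta\rceil$ copies, and share its edges among them so that each copy lies in at most $\Delta$ edges.
The new graph has at most $3p$ vertices.
A crowded set in it remains crowded when the splitting is undone.

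Now give each colour an independent, uniformly random label from $\{1,\ldots,4\Delta\}$, and delete every edge that meets another edge with the same label.
An edge meets fewer than $2\Delta$ others, none of its own colour, so it survives with probability at least $1/2$.
Fix labels for which at least $\Delta p/2=96Dp$ edges survive.
With labels in the role of colours, these edges form a coloured graph.

Divide the $4\Delta$ labels into $48$ groups of $16D$.
Let $W_j$ be the set of vertices that lie on a cycle whose labels are all different and belong to group $j$.
Among the edges with labels in group $j$, at most $16D|W_j|$ meet $W_j$.
Fewer than $Dp$ avoid $W_j$, by the choice of $D$.
If the sets $W_j$ were pairwise disjoint, the number of edges would be less than
\[
16D\cdot3p+48Dp=96Dp,
\]
which is false.
So two such cycles, from different groups, share a vertex.
Their union has more edges than vertices.
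Its labels are all different, so it has at most $4\Delta$ edges, and their original colours are all different.

(ii) Two loops at a vertex, or three parallel edges, form a crowded set.
If there are neither, then discarding loops and duplicates leaves a simple coloured graph with at least $C_\ell p^{1+1/\ell}$ edges.
The subgraph given by (J) has $3\ell$ edges and $3\ell-1$ vertices.
\end{proof}

We now obtain two limits on the number of experts.
The first is the sampling argument familiar from \citet{katz} and \citet{siegel}.
The second samples all but two categories of an area, and uses crowded sets to deal with the last two.

\begin{propi}\label{upper}
Let $b\geq2$, $k=E_b(m,p)$ and $0<q\leq1$.

{\em (i)} We have $k\,(1-e^{-pq^b/b})\leq qp+s$.

{\em (ii)} If $(\Delta,L)$ is forcing and $pq^{b-2}\geq8b$, then $k\leq2L(qp+s)+4b\Delta q^{2-b}$.
\end{propi}
\begin{proof}
Fix an $s$-admissible family of length $k$ with areas of size at most $b$.
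Each partition has at least $p/b$ areas.
Let $R$ contain each category independently with probability $q$.

(i) The areas of one partition lie in $R$ independently, each with probability at least $q^b$.
So $R$ contains one of them with probability at least $1-e^{-pq^b/b}$.
Take expectations in $d(R)\leq|R|+s$.

(ii) In each area $A$, fix in advance a subset of size $\min\{2,|A|\}$, called its \emph{head}.
The area is \emph{active} if all its categories outside the head belong to $R$.
Let $H$ be the coloured graph on $P$ whose edges are the heads of the active areas, each coloured by its expert.

Take a maximal collection of crowded sets in $H$, each with at most $L$ edges, no two of which share a colour.
Suppose that there are $M$ sets, with $f$ edges in all.
Let $S$ consist of $R$ and the vertices that these edges cover.
Then $|S|\leq|R|+f-M$, and $S$ contains areas of $f$ different experts.
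Admissibility gives $f\leq|S|+s$, so $M\leq|R|+s$.
The collection therefore uses at most $L(|R|+s)$ colours.

Put $\eta=pq^{b-2}/b\geq8$, and call an expert \emph{good} if she has at least $\eta/2$ active areas.
By maximality, $H$ has fewer than $\Delta p$ edges in the unused colours.
Hence the number of good experts is at most
\[
L(|R|+s)+2\Delta p/\eta=L(|R|+s)+2b\Delta q^{2-b}.
\]
The number of active areas of an expert is a sum of independent indicators, with mean at least $\eta$.
By Chebyshev's inequality, she is good with probability at least $1-4/\eta\geq1/2$.
Taking expectations gives the result.
\end{proof}

We can now state our main result.

\begin{teo}\label{main}
Fix $b\geq2$ and $0<\varepsilon<1$, and put $u=p^{1-1/(b-1)}$ and $v=p^{1-1/b}$.
The following hold as $p\to\infty$, uniformly in $s=m-p$, with constants that depend only on $b$ and $\varepsilon$.
\begin{itemize}
\item[{\em (a)}] For every $s\geq0$,
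\[
\Omega(u)\leq G_b(m,p)\leq O\bigl((u+s)\ln p\ln\ln p\bigr).
\]
For $b=2$, where $u=1$, the lower bound improves to $\Omega(\ln p)$.
\item[{\em (b)}] If $up^{\varepsilon}\leq s\leq vp^{-\varepsilon}$, then $G_b(m,p)=\Theta(s)$.
\item[{\em (c)}] If $vp^{\varepsilon}\leq s\leq p^{1/\varepsilon}$, then $G_b(m,p)=(1+o(1))\,v\,\bigl(b\ln(s/v)\bigr)^{1/b}$.
\end{itemize}
\end{teo}
\begin{proof}
(a) The lower bounds follow from Proposition~\ref{lower}, since the gain is nondecreasing in $m$.
For the upper bound take $q=u/p$.
Then $qp=q^{2-b}=u$ and $pq^{b-2}=p^{1/(b-1)}\geq8b$ for large $p$.
Propositions~\ref{crowded}(i) and~\ref{upper}(ii) give $E_b(m,p)\leq8\Delta(u+s)+4b\Delta u$, with $\Delta=O(\ln p\ln\ln p)$.

(b) For the upper bound take $q=s/p$.
As $q\geq u/p$, we have $pq^{b-2}\geq8b$ and $q^{2-b}\leq u\leq sp^{-\varepsilon}$.
Proposition~\ref{crowded}(ii), with $\ell=\lceil1/\varepsilon\rceil$, gives a forcing pair with $\Delta=O(p^\varepsilon)$ and $L=O(1)$.
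So $E_b(m,p)=O(s)$ by Proposition~\ref{upper}(ii).

For the lower bound let $g=\lceil\varepsilon s\rceil\leq s$, and take $s+g$ independent random partitions.
A set $S$ that violates admissibility has $1\leq|S|\leq g-1$ and $d(S)\geq s$.
There are at most $p^{g-1}\leq p^{\varepsilon s}$ sets of such a size.
By \eqref{theta}, each contains an area of a given partition with probability at most $2(s/v)^b\leq2p^{-2\varepsilon}$.
The probability of a violation is therefore at most
\[
p^{\varepsilon s}\cdot2^{2s}\cdot(2p^{-2\varepsilon})^s=(8p^{-\varepsilon})^s<1.
\]
Hence $G_b(m,p)\geq\varepsilon s$.

(c) Let $\lambda=\ln(s/v)$, so that $\varepsilon\ln p\leq\lambda\leq(\ln p)/\varepsilon$.
Proposition~\ref{upper}(i), with $q=(b\lambda/p)^{1/b}$, gives
\[
(1-v/s)\,G_b(m,p)\leq v(b\lambda)^{1/b}+v,
\]
which proves the upper bound.

For the lower bound fix $0<\delta<1$, and put
\[
q=\bigl((1-\delta)b\lambda/p\bigr)^{1/b},\qquad g=\lfloor(1-\delta)qp\rfloor.
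\]
Let $R$ contain each category independently with probability $q$.
The probability that $R$ contains no area of the base partition is at least
\[
(1-q^b)^{p/b}(1-q^{b-1})^{b-1}=(1-o(1))\,e^{-(1-\delta)\lambda}.
\]
Let $\pi$ be the probability that a uniformly random set of size $g$ contains no such area.
Given its size, $R$ is uniform, and larger sets are more likely to contain an area.
So the probability just estimated is at most $\pi+\Pr[|R|<g]$.
Chernoff's bound gives $\Pr[|R|<g]\leq e^{-\delta^2qp/2}=o(e^{-\lambda})$.
Thus $\pi\geq\frac12e^{-(1-\delta)\lambda}$ for large $p$.

Take $k=s+g$ independent random partitions.
For a fixed set $S$ of size $g$, the variable $k-d(S)$ is binomial with mean
\[
\mu=k\pi\geq\tfrac12se^{-(1-\delta)\lambda}=\tfrac12ve^{\delta\lambda}\geq\tfrac12vp^{\delta\varepsilon}.
\]
In particular $g\ln p=o(\mu)$, and Chernoff's bound gives $\Pr[k-d(S)<g]\leq e^{-\mu/8}$ for large $p$.
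Since $p^ge^{-\mu/8}<1$, some family has $d(S)\leq s$ for every $S$ of size $g$, and hence for every smaller $S$.
For larger $S$ we have $d(S)\leq k\leq|S|+s$.
This family is $s$-admissible, so
\[
G_b(m,p)\geq g=(1-o(1))(1-\delta)^{1+1/b}\,v\,(b\lambda)^{1/b}.
\]
As $\delta$ was arbitrary, the result follows.
\end{proof}

\begin{rem}\label{median}\em
Fix $b\geq2$ and $\sigma\geq0$, and let $s=p^{\sigma+o(1)}$.
Then $G_b(m,p)=p^{\gamma+o(1)}$, where $\gamma$ is the median of $1-1/(b-1)$, $\sigma$ and $1-1/b$.
For $\sigma\leq1-1/(b-1)$ this is part (a).
For $\sigma=1-1/b$, the upper bound comes from (a), and the lower bound from (b) and monotonicity in $m$.
The other cases are (b) and (c).
For $m=2p$, part (c) reads
\[
E_b(2p,p)=p+(1+o(1))\,(p^{b-1}\ln p)^{1/b}.
\]
\end{rem}

When the areas may grow slowly with $p$, the three regimes merge and the logarithmic gap disappears.

\begin{teo}\label{growing}
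Let $p\to\infty$ with $b/\sqrt{\ln p}\to\infty$ and $p\leq m\leq p^{O(1)}$.
Then $G_b(m,p)=(1+o(1))\,p^{1-1/b}$.
\end{teo}
\begin{proof}
Let $q=(b\ln m/p)^{1/b}$.
If $q\leq1$, Proposition~\ref{upper}(i) and $E_b(m,p)\leq m$ give $G_b(m,p)\leq qp+1$.
If $q>1$, the same bound holds by Remark~\ref{extremes}.
Since $(b\ln m)^{1/b}\to1$, we have $qp=(1+o(1))p^{1-1/b}$.

For $b\leq\sqrt p$, the lower bound follows from Proposition~\ref{lower}(ii) and monotonicity in $m$, because
\[
p\,(30p)^{-1/(b-1)}=p^{1-1/b}\cdot30^{-1/(b-1)}\,p^{-1/(b(b-1))}=(1-o(1))\,p^{1-1/b}.
\]
For $b>\sqrt p$, monotonicity in $b$ gives $G_b(m,p)\geq G_{\lfloor\sqrt p\rfloor}(m,p)=(1-o(1))p$.
\end{proof}

In particular, if $m=p$ and $b\sim\beta\ln p$, then $E_b(p,p)/p\to e^{-1/\beta}$.
The area size needed to give half of the objects their own expert is thus $(1+o(1))\log_2p$.

It remains to bring back the other axioms.
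Approximate expertise alone does not escape the conflict with Unanimity in Theorem~1 of \citet{fioravanti}, whose profile we reuse.
An escape appears when Unanimity is approximate too, and what matters is the product of the two area sizes.

\begin{propi}\label{unanimity}
{\em (i)} No CAF satisfies Unanimity and $(2,b)$-Expertise.

{\em (ii)} If a CAF satisfies $(2,b)$-Expertise and is unanimous up to a partition with areas of size at most $a$, then $ab>p/2$.

{\em (iii)} Let $a$ divide $p$, let $1\leq h<a$ and $k=G_h(a,a)$, and suppose that $n\geq k$.
Then some CAF satisfies $(k,hp/a)$-Expertise and is unanimous up to a partition with areas of size $a$.
\end{propi}
\begin{proof}
For (i) and (ii), let individuals $1$ and $2$ be decisive over $x$ and $y$ up to $\Pi_1$ and $\Pi_2$.
Given categories $t\neq t'$, consider the following profile:
\begin{center}
\begin{tabular}{c|c c c}
$\B{c}$ & $1$ & $2$ & $N\setminus\{1,2\}$\\
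\hline
$t$ & $y$ & $x$ & $x$\\
$t'$ & $\{x\}\cup Z$ & $\{y\}\cup Z$ & $\{y\}\cup Z$
\end{tabular}
\end{center}
Here $Z$ is a set of $s$ further objects, and each of the other $p-2$ categories receives one object, on which everybody agrees.
Both experts put their own object in $t'$.

(i) Some two categories are separated by both partitions.
Indeed, take two that $\Pi_1$ separates.
If they share an area of $\Pi_2$, any category outside that area is separated by both partitions from one of them.
With $t,t'$ so chosen, neither $x$ nor $y$ is placed in $t$.
By Unanimity no other object is, so $t$ is empty.

(ii) Let $F$ be an area of the partition up to which the CAF is unanimous.
For $i=1,2$, the areas of $\Pi_i$ that meet $F$ cover at most $ab$ categories, including those of $F$.
If $2ab\leq p$, some category $t'$ is covered for neither $i$.
Take any $t\in F$.
Then $x$, $y$ and the objects of $Z$ are all placed outside $F$.
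Only $|F|-1$ objects are placed in $F$, so one of its categories is empty.

(iii) Write $P=F\times\{1,\ldots,p/a\}$ with $|F|=a$, and call each $F\times\{j\}$ a layer.
Take a $0$-admissible family of $k$ partitions of $F$ with areas of size at most $h$.
Give expert $i$ the areas $A\times\{1,\ldots,p/a\}$, where $A$ ranges over the areas of the $i$-th partition.
At each profile, send every object to the layer in which individual $1$ puts it.\footnote{Any unanimous CAF can replace individual $1$ in this step.}
Each layer receives at least $a$ objects.
The partitions of the experts whose objects it receives form a $0$-admissible family.
So the matching argument of Proposition~\ref{hall} fills the layer while obeying those experts.
The resulting CAF is unanimous up to the partition into layers.
\end{proof}

Two partitions with no common singleton area are $0$-admissible, so $G_2(a,a)\geq2$ for $a\geq3$.
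Hence, when $a\geq3$ divides $p$, two experts are possible with $ab=2p$ and impossible with $ab\leq p/2$.
As $a$ grows, $ab=2p$ allows $\Omega(\ln a)$ experts, and $ab=3p$ allows $\Omega(\sqrt a)$.

\begin{rem}\label{independence}\em
Under Independence, the largest number of experts is $\max\{1,m-p\}$ for every $b$.
This follows from Theorem~1.14 of \citet{filmus}.
It says that, for $(m,p)\neq(2,2)$, an independent CAF either always returns the classification of one fixed individual up to a fixed permutation of $P$, or keeps some fixed object in each category at every profile.
In the first case no other individual can be an expert.
In the second, none of those $p$ objects can have an expert.
For $m=p=2$, Remark~\ref{extremes} applies.
The bound is attained by a dictatorship or by the rule in Remark~3 of \citet{fioravanti}, which fixes $p$ objects and leaves the others to their experts.
\end{rem}

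\section{Final Remarks}\label{remarks}
We have asked how many individuals can have authority over an object of their own when no category may be empty.
Exact authority can be given to $m-p+1$ of them.
Authority up to small areas can be given to many more, but only if the experts' partitions differ.
Table~\ref{summary} collects the results.

\begin{table}[t]
\centerline{\small\begin{tabular}{l|l|l|l}
Area size & Spare objects & Gain $G_b(m,p)$ & Source\\ \hline
$b=1$ & any $s$ & $1$ & Rem.~\ref{extremes}\\
$b=2$ & $s=0$ & from $\Omega(\ln p)$ to $O(\ln p\ln\ln p)$ & Thm.~\ref{main}(a)\\
fixed $b\geq3$ & $s\leq u$ & from $\Omega(u)$ to $O(u\ln p\ln\ln p)$ & Thm.~\ref{main}(a)\\
fixed $b\geq2$ & $up^\varepsilon\leq s\leq vp^{-\varepsilon}$ & $\Theta(s)$ & Thm.~\ref{main}(b)\\
fixed $b\geq2$ & $vp^\varepsilon\leq s\leq p^{1/\varepsilon}$ & $(1+o(1))\,v\,(b\ln(s/v))^{1/b}$ & Thm.~\ref{main}(c)\\
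$b/\sqrt{\ln p}\to\infty$ & $s\leq p^{O(1)}$ & $(1+o(1))\,v$ & Thm.~\ref{growing}\\
$b=p-1$ & any $s$ & $p-1$ & Rem.~\ref{extremes}
\end{tabular}}
\caption{Experts beyond $s=m-p$, where $u=p^{1-1/(b-1)}$ and $v=p^{1-1/b}$. The total number of experts falls to $1$ under Unanimity (Prop.~\ref{unanimity}), and to $\max\{1,s\}$ under Independence (Rem.~\ref{independence}).}
\label{summary}
\end{table}

We have not closed the logarithmic gaps in Theorem~\ref{main}(a).
For $b=2$, this gap is tied to a question about groups.
Let $Y$ be a subset of a finite group $\Gamma$ such that no product $y_1^{\pm1}\cdots y_j^{\pm1}$ of $j\geq1$ different elements of $Y$ is the identity.
On $P=\Gamma\times\{0,1\}$, give each $y\in Y$ an expert with areas $\{(z,0),(zy,1)\}$ for $z\in\Gamma$.
Every choice of one area per expert is a forest, so the family is $0$-admissible.
A bound $E_2(p,p)=O(\ln p)$ would therefore remove the last factor from the bound $|Y|=O(\ln|\Gamma|\ln\ln|\Gamma|)$ of \citet{alon}.

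Once an admissible family is known, the social classification is found by computing one bipartite matching.
Our families for $b\geq3$, however, are random.
It would be useful to have explicit ones of comparable length, with areas that a committee could describe as easily as the attributes in the case $b=2$.

\end{document}
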